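# A SHARP PARAMETER RULE AND ERROR ESTIMATES FOR A ROBIN-ROBIN DOMAIN DECOMPOSITION OF AN ELLIPTIC BOUNDARY CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Robin-Robin decomposition of Hou and Lee for an elliptic Neumann control problem depends on a regularization parameter $\delta$ and a penalty parameter $\sigma$. It is analyzed for Lipschitz partitions in any dimension $d\ge2$ and bounded measurable coefficients with coercive subdomain forms. As $\delta,\sigma\to0$, the subdomain optimal solutions are shown to converge for all such coefficients and all data if and only if $\log\delta/\log\sigma\to1$. The convergence is then strong. The $L^2$ errors of the control and the state are bounded by a multiple of $(\delta+\sigma)(\delta\sigma)^{\theta-1/2}$ when this number is at most one, where $\theta>0$ always and $\theta=1/2$ for the Laplacian without convection. For each $\theta<1/2$, an example attaining this bound for $\delta\le\sigma$ is given. Estimates uniform in the mesh size are obtained for quasi-uniform matching meshes in two and three dimensions.

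**Key Words.** Non-overlapping domain decomposition, elliptic boundary control, penalty method, rough coefficients, error estimates.

## 1. Introduction

In optimization based domain decomposition, the interface data are treated as controls and the transmission conditions are enforced through the cost functional; see [9] for boundary value problems and [8] for control problems. Later work includes sign-changing coefficients [6] and overlapping subdomains [7]. Hou and Lee [10] combined this approach with the Robin interface conditions of Lions [13]. Their functional gives weight $1/\sigma$ to the interface mismatch and weight $\delta$ to the Robin data. Their main result, [10, Theorem 2.3], which is the closest one known to us, asserts weak convergence to the whole domain optimal solution as $\delta,\sigma\to0$. It concerns two subdomains in the plane and gives no rate.

The argument in [10] needs the optimal state to have a square integrable interface flux. It also uses a uniform bound on the optimal Robin data, which the functional does not provide. In this paper we show that the assertion is false without a relation between $\delta$ and $\sigma$, and we determine this relation. On any Lipschitz partition, convergence for all bounded coefficients with coercive subdomain forms and all data is equivalent to
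$$\log\delta/\log\sigma\to1 .$$
Under this condition the convergence is strong and has an algebraic rate. No regularity of the flux is assumed, and cross points and convex control constraints containing zero are allowed.

The paper is organized as follows. In Sections 2.1 and 2.2, we formulate the control problems and record their solvability. In Section 2.3, we estimate the interface flux. In Section 2.4, we prove the error estimates, and in Section 2.5, we construct counterexamples and lower bounds. In Section 2.6, we prove the parameter rule, together with the one-sided rule that holds under the flux assumption of [10]. Finally, in Section 3, we treat the finite element version.

## 2. Whole domain and subdomain control problems

### 2.1. The model problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. Let $\Omega_1,\dots,\Omega_K$, $K\ge2$, be disjoint Lipschitz domains with $\overline\Omega=\bigcup\overline{\Omega}_i$. Put
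$$\Gamma_{ij}=\partial\Omega_i\cap\partial\Omega_j\cap\Omega,\qquad \Gamma_0=\bigcup_{i<j}\Gamma_{ij}.$$
A Lipschitz domain has density $1/2$ at almost every boundary point. Hence almost every point of $\Gamma_0$ lies in exactly two of the sets $\overline\Omega_i$, and almost every point of $\Gamma$ lies in exactly one.

We write $(\cdot,\cdot)_{\mathcal D}$ and $\|\cdot\|_{\mathcal D}$ for the inner product and norm of $L^2(\mathcal D)$, and omit $\mathcal D=\Omega$. Let $V=\prod H^1(\Omega_i)$, with gradients taken piecewise. On $\Gamma_{ij}$, $i<j$, set $[v]=v_i-v_j$ and $\{v\}=(v_i+v_j)/2$. Integration by parts shows that $V\subset BV(\Omega)$ and that the variation measure of $v$ is $|\nabla v|\,dx+|[v]|\,d\Gamma_0$. In particular, $v\in H^1(\Omega)$ if and only if $[v]=0$. Define
$$a(u,v)=\sum_{i=1}^K\int_{\Omega_i}A\nabla u\cdot\nabla v+(\mathbf b\cdot\nabla u)v+cuv\,dx .$$
As in [10], the coefficients are bounded and measurable, $A$ is symmetric and uniformly positive definite, and
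$$a(v,v)\ge c_0\|v\|_V^2\qquad\forall v\in V\tag{2.1}$$
for some $c_0>0$. We call such coefficients *admissible*.

Let $f,U\in L^2(\Omega)$ and $\beta,\lambda>0$. Let $\mathcal C\subset L^2(\Gamma)$ be closed and convex with $0\in\mathcal C$. The whole domain state $y=y(f,p)\in H^1(\Omega)$ solves
$$a(y,v)=(f,v)+(p,v)_\Gamma\qquad\forall v\in H^1(\Omega),\tag{2.2}$$
and the whole domain problem is to minimize
$$\mathcal J(y,p)=\tfrac12\|y-U\|^2+\tfrac\beta2\|p\|_\Gamma^2\tag{2.3}$$
over $p\in\mathcal C$.

For Robin data $g=(g_i)$ with $g_i\in L^2(\partial\Omega_i\cap\Omega)$, the subdomain state $u\in V$ solves the $K$ independent problems
$$a(u,v)+\lambda^{-1}\sum_i(u_i-g_i,v_i)_{\partial\Omega_i\cap\Omega}=(f,v)+(p,v)_\Gamma\qquad\forall v\in V.\tag{2.4}$$
For $0<\delta,\sigma\le1$, the subdomain problem is to minimize $\mathcal E(u,p,g)=\mathcal J(u,p)+P(u,g)$ over $p\in\mathcal C$ and $g$, where
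$$P(u,g)=\frac1{2\sigma}\Big(\|[u]\|_{\Gamma_0}^2+4\|\{g-u\}\|_{\Gamma_0}^2\Big)+\frac\delta2\sum_i\|g_i\|^2_{\partial\Omega_i\cap\Omega}.\tag{2.5}$$
For $d=K=2$ and $\mathcal C=L^2(\Gamma)$, this is exactly the problem of [10].

It is convenient to use the variables $q=[g-u]/(2\lambda)$ and $\mu=2\{g-u\}/\lambda$. Then (2.4) reads
$$a(u,v)=(f,v)+(p,v)_\Gamma+(q,[v])_{\Gamma_0}+(\mu,\{v\})_{\Gamma_0}\qquad\forall v\in V.\tag{2.6}$$
Conversely, a solution of (2.6) with $q,\mu\in L^2(\Gamma_0)$ solves (2.4) with $[g]=[u]+2\lambda q$ and $\{g\}=\{u\}+\lambda\mu/2$. Since $g_i^2+g_j^2=2\{g\}^2+\frac12[g]^2$ and $\delta\le1/\sigma$, we have
$$C^{-1}P\le\delta\|q\|_{\Gamma_0}^2+\delta\|\{u\}\|_{\Gamma_0}^2+\sigma^{-1}\big(\|[u]\|_{\Gamma_0}^2+\|\mu\|_{\Gamma_0}^2\big)\le CP.\tag{2.7}$$

Throughout, $C$ is independent of $\delta$ and $\sigma$. In Sections 2.3, 2.4 and 3, it is also independent of $f$, $p$, $U$ and the control set. We put
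$$\varepsilon=\sqrt{\delta\sigma},\qquad\tau=\delta+\sigma,\qquad\|v\|_t^2=\|v\|_V^2+t^{-1}\|[v]\|_{\Gamma_0}^2\quad(0<t\le1).$$

### 2.2. The existence of optimal solutions

The following fact is proved in [10] for two subdomains.

**Theorem 2.1.** *The whole domain problem has a unique solution $(u^*,p^*)$, and the subdomain problem has a unique solution $(\hat u,\hat p,\hat g)$.*

*Proof:* By (2.1), the states are continuous affine functions of the controls. After the states are eliminated, each functional is continuous and strongly convex on a nonempty closed convex subset of a Hilbert space. □

### 2.3. Estimates of the interface flux

In this section, we measure how far the interface fluxes are from $L^2(\Gamma_0)$. Let $y=y(f,p)$. For $F\in L^2(\Omega)$, let the adjoint state $\xi\in H^1(\Omega)$ solve $a(v,\xi)=(F,v)$ for all $v\in H^1(\Omega)$. The fluxes of $y$ and $\xi$ are represented by the functionals
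$$R(v)=a(y,v)-(f,v)-(p,v)_\Gamma,\qquad R^*(v)=a(v,\xi)-(F,v),\qquad v\in V.$$
Both vanish on $H^1(\Omega)$.

**Definition 2.2.** *Let $m(t)$ be the least number such that*
$$|R(v)|\le m(t)(\|f\|+\|p\|_\Gamma)\|v\|_t,\qquad|R^*(v)|\le m(t)\|F\|\,\|v\|_t$$
*for all $f,p,F$ and $v\in V$. A number $\theta\in(0,\frac12]$ is a flux exponent if $m(t)\le Ct^\theta$ for $0<t\le1$.*

Let $\Sigma_t=\{x\in\Omega:\operatorname{dist}(x,\Gamma_0)\le t\}$, so that $|\Sigma_t|\le Ct$. The next lemma treats broken Sobolev functions as $BV$ functions, a device familiar from discontinuous Galerkin methods; see [5].

**Lemma 2.3.** *For $v\in V$ and $0<t\le1$, there is $z\in V$ that vanishes outside $\Sigma_{Ct}$ and satisfies $[z]=[v]$ and $\|z\|_V\le C\|v\|_t$.*

*Proof:* For $t$ bounded away from zero, take $z=v$. Let $t$ be small, $x\in\Gamma_0$, and $B_r=\Omega\cap B(x,r)$. With a sufficiently large fixed $\Lambda$, put
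$$H^2=t^2\|\nabla v\|^2_{B_{\Lambda t}}+t\|[v]\|^2_{\Gamma_0\cap B_{\Lambda t}},$$
and let $\bar v$ be the mean of $v$ over $B_{3t}$. The surface measure of $\Gamma_0\cap B_{\Lambda t}$ is at most $Ct^{d-1}$. Thus the local Poincaré inequality in $BV(\Omega)$ gives
$$\int_{B_{3t}}|v-\bar v|\le Ct\Big(\int_{B_{\Lambda t}}|\nabla v|+\int_{\Gamma_0\cap B_{\Lambda t}}|[v]|\Big)\le Ct^{d/2}H.$$

If $\Omega_i$ meets $B_t$, choose $x_i\in\Omega_i\cap B_t$ and put $\mathcal D_i=\Omega_i\cap B(x_i,2t)$. Then $\Omega_i\cap B_t\subset\mathcal D_i\subset B_{3t}$ and $|\mathcal D_i|\ge t^d/C$. Hence the mean of $v$ over $\mathcal D_i$ differs from $\bar v$ by at most $Ct^{-d/2}H$. By the local Poincaré inequality in $H^1(\Omega_i)$, the $L^2(\mathcal D_i)$ distance from $v$ to that mean is at most $CH$. Summing over $i$, we get
$$\|v-\bar v\|_{B_t}\le CH.\tag{2.8}$$

Take a smooth partition of unity $(\varphi_k)$ on $\mathbb R^d$, generated by a lattice, with supports of diameter less than $t$ and $|\nabla\varphi_k|\le C/t$. Keep the indices for which the support contains a point $x_k\in\Gamma_0$, and let $\bar v_k$ be the corresponding constant in (2.8). Set $z=\sum_k\varphi_k(v-\bar v_k)$. The retained functions sum to one on $\Gamma_0$, so $[z]=[v]$. Also $z$ vanishes outside $\Sigma_t$. The norm bound follows from (2.8) and the bounded overlap of the balls $B(x_k,\Lambda t)$. □

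The next lemma is a form of the estimate of Meyers [14]. The interpolation argument is known; see [1] and, for Galerkin schemes, [3]. We include a projection for use in Section 3.

**Lemma 2.4.** *Let $\Pi$ be a linear projection that is bounded on $W^{1,4/3}(\Omega)$ and on $W^{1,4}(\Omega)$, and let $X=\Pi H^1(\Omega)$. There are $s\in(2,\frac{2d}{d-1}]$ and $C$, depending on $\Pi$ only through bounds for these two norms, with the following property. If $y\in X$ satisfies $a(y,v)=(f,v)+(p,v)_\Gamma$ for all $v\in X$, then*
$$\|y\|_{W^{1,s}(\Omega)}\le C(\|f\|+\|p\|_\Gamma).$$
*The same holds for the transposed form.*

*Proof:* We use Šneĭberg's theorem [18] in its quantitative form (see [1]). It states that an operator between two complex interpolation scales, bounded at the endpoints and invertible at the midpoint, is invertible near the midpoint. The size of the neighborhood and the bound for the inverses depend only on the endpoint bounds and on the bound for the inverse at the midpoint.

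After complexification, the spaces $W^{1,s}(\Omega)$, $4/3\le s\le4$, form such a scale, as do the duals $W^{1,s'}(\Omega)^*$, where $1/s+1/s'=1$. The operator
$$\langle Tu,v\rangle=a(\Pi u,\Pi v)+a(u-\Pi u,v-\Pi v)$$
is bounded between them, and it is coercive with constant $c_0/2$ at $s=2$. Hence it is invertible for some $s\in(2,\frac{2d}{d-1}]$. For this $s$, the space $W^{1,s'}(\Omega)$ embeds in $L^2(\Omega)$ and has traces in $L^2(\Gamma)$. Since $\langle Ty,v\rangle=(f,\Pi v)+(p,\Pi v)_\Gamma$, uniqueness in $H^1(\Omega)$ gives the estimate. The transposed form is treated identically. □

**Theorem 2.5.** *For all admissible coefficients there is a flux exponent $\theta>0$. If $A=I$ and $\mathbf b=0$, then $1/2$ is a flux exponent.*

*Proof:* Put $N=\|f\|+\|p\|_\Gamma$. Apply Lemma 2.4 with $\Pi=I$, and let $\theta=\frac12-\frac1s$. If $z\in V$ vanishes outside $\Sigma_{Ct}$, then Hölder's inequality and the embedding and trace theorems in each $\Omega_i$ give
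$$|R(z)|\le CN\sum_i\|z_i\|_{W^{1,s'}(\Omega_i)}\le CNt^\theta\|z\|_V.\tag{2.9}$$
For $z$ from Lemma 2.3, we have $R(v)=R(z)$. The same argument applies to $R^*$, so $m(t)\le Ct^\theta$.

For the second claim we use the following regularity theorem [11, 4]. Let $\mathcal D$ be a bounded Lipschitz domain, $y\in H^1(\mathcal D)$ and $\Delta y\in L^2(\mathcal D)$. Then $y\in H^{3/2}(\mathcal D)$ if and only if $\partial_{\mathbf n}y\in L^2(\partial\mathcal D)$. Each of these two norms is bounded by a multiple of the other plus $\|y\|_{H^1(\mathcal D)}+\|\Delta y\|_{\mathcal D}$.

Applying this first in $\Omega$ and then in $\Omega_i$ gives $\|\partial_{\mathbf n_i}y\|_{\partial\Omega_i}\le CN$. Green's formula yields
$$R(v)=\sum_i(\partial_{\mathbf n_i}y,v_i)_{\partial\Omega_i}-(p,v)_\Gamma.$$
Since $R$ vanishes on smooth functions, the normal derivatives equal $p$ on $\Gamma$ and cancel in pairs on $\Gamma_0$. Thus $R(v)=(q,[v])_{\Gamma_0}$ with $\|q\|_{\Gamma_0}\le CN$, and $|R(v)|\le CNt^{1/2}\|v\|_t$. As $a$ is symmetric, this covers $R^*$ as well. □

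### 2.4. Error estimates for the subdomain optimal solution

We first compare the two functionals at a fixed boundary control.

**Lemma 2.6.** *Let $p\in L^2(\Gamma)$, $y=y(f,p)$, $m=m(\varepsilon)$, and $N=\|f\|+\|p\|_\Gamma+\|U\|$. For every $g$, the subdomain state $u$ and $P=P(u,g)$ satisfy*
$$\|u-y\|_\varepsilon^2\le C\Big(\frac\sigma\varepsilon P+m^2N^2\Big),\tag{2.10}$$
$$\tfrac12\|u-U\|^2+P\ge\tfrac12\|y-U\|^2+\tfrac12P-C\Big(\sigma+\frac\sigma\varepsilon m^2+m^2\Big)N^2.\tag{2.11}$$
*Moreover, there is a $g$ for which*
$$\tfrac12\|u-U\|^2+P\le\tfrac12\|y-U\|^2+C\Big(\delta+\frac\delta\varepsilon m^2+m^2\Big)N^2.\tag{2.12}$$

*Proof:* Let $e=u-y$, so that $[e]=[u]$. By (2.6),
$$a(e,v)=(q,[v])_{\Gamma_0}+(\mu,\{v\})_{\Gamma_0}-R(v)\qquad\forall v\in V.\tag{2.13}$$
Taking $v=e$ and adding $\varepsilon^{-1}\|[e]\|_{\Gamma_0}^2$ to both sides gives
$$C^{-1}\|e\|_\varepsilon^2\le\varepsilon\|q\|_{\Gamma_0}^2+2\varepsilon^{-1}\|[u]\|_{\Gamma_0}^2+\big(C\|\mu\|_{\Gamma_0}+mN\big)\|e\|_\varepsilon .$$
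Since $\varepsilon/\delta=\sigma/\varepsilon\ge\sigma$, Young's inequality and (2.7) yield (2.10).

Let $\xi$ be the adjoint state for $F=y-U$. Then $\|\xi\|_V\le CN$, and (2.13) gives $a(e,\xi)=(\mu,\xi)_{\Gamma_0}$. Therefore
$$\tfrac12\|u-U\|^2-\tfrac12\|y-U\|^2=\tfrac12\|e\|^2+(\mu,\xi)_{\Gamma_0}-R^*(e).\tag{2.14}$$
By (2.7) and (2.10),
$$|(\mu,\xi)_{\Gamma_0}|+|R^*(e)|\le CN\big(\sigma^{1/2}+m(\sigma/\varepsilon)^{1/2}\big)P^{1/2}+Cm^2N^2 .$$
Young's inequality now gives (2.11).

For (2.12), we use the classical penalty approximation (compare [2]). Let $u\in V$ solve
$$a(u,v)+\varepsilon^{-1}([u],[v])_{\Gamma_0}=(f,v)+(p,v)_\Gamma\qquad\forall v\in V.\tag{2.15}$$
This is (2.6) with $q=-[u]/\varepsilon$ and $\mu=0$, and $\|u\|_V\le CN$. Taking $v=e$ in (2.13) gives
$$\|u-y\|_\varepsilon\le Cm(\|f\|+\|p\|_\Gamma).\tag{2.16}$$
Since $1/\sigma=\delta/\varepsilon^2$, (2.7) shows that $P\le C(\delta+\delta m^2/\varepsilon)N^2$. The right side of (2.14) is at most $Cm^2N^2$, and (2.12) follows. □

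Strong convexity alone would bound the error in the control by the square root of the error in the functional. We avoid this loss by viewing the functional as a quadratic form in all the data.

**Theorem 2.7.** *Let $\theta$ be a flux exponent, let $N_0=\|f\|+\|U\|$, and suppose that $\eta:=\tau\varepsilon^{2\theta-1}\le1$. Then*
$$\|\hat p-p^*\|_\Gamma+\|\hat u-u^*\|\le C\eta N_0,\tag{2.17}$$
$$|\mathcal E(\hat u,\hat p,\hat g)-\mathcal J(u^*,p^*)|+P(\hat u,\hat g)\le C\eta N_0^2,\tag{2.18}$$
$$\|\hat u-u^*\|_V\le C\tau\varepsilon^{\theta-1}N_0.\tag{2.19}$$
*In particular, if $A=I$ and $\mathbf b=0$, then (2.17) and (2.18) hold with $\eta=\delta+\sigma\le1$.*

*Proof:* Since $\varepsilon\le\tau$, we have
$$\tau+\tau m(\varepsilon)^2/\varepsilon+m(\varepsilon)^2\le C\eta.\tag{2.20}$$
For $D=(f,p,U)$ in the Hilbert space $L^2(\Omega)\times L^2(\Gamma)\times L^2(\Omega)$, with norm $|D|$, define
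$$Q_0(D)=\tfrac12\|y(f,p)-U\|^2,\qquad Q(D)=\min_g\big(\tfrac12\|u-U\|^2+P(u,g)\big).$$
The minimized expression is a continuous nonnegative quadratic form in $(D,g)$, and it is strongly convex in $g$. Hence the minimizer $g(D)$ and its state $u(D)$ are bounded linear functions of $D$, and $Q$ is a continuous nonnegative quadratic form. By (2.11), (2.12) and (2.20),
$$|Q(D)-Q_0(D)|+P(u(D),g(D))\le C\eta|D|^2\qquad\text{for all }D.\tag{2.21}$$

The norm of a self-adjoint operator is the supremum of the absolute value of its quadratic form on the unit sphere. Thus
$$|\nabla Q(D)-\nabla Q_0(D)|\le C\eta|D|.\tag{2.22}$$
Because $g(D)$ is stationary, $\nabla_UQ=U-u(D)$, while $\nabla_UQ_0=U-y(f,p)$. So (2.22) contains the estimate
$$\|u(D)-y(f,p)\|\le C\eta|D|.\tag{2.23}$$

Now fix $f$ and $U$, and put
$$\Phi(p)=Q(f,p,U)+\tfrac\beta2\|p\|_\Gamma^2,\qquad\Phi_0(p)=Q_0(f,p,U)+\tfrac\beta2\|p\|_\Gamma^2.$$
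These functions are minimized over $\mathcal C$ by $\hat p$ and $p^*$, respectively. From $\Phi_0(p^*)\le\Phi_0(0)$ we get $\|p^*\|_\Gamma\le CN_0$. Strong convexity and the two variational inequalities give
$$\beta\|\hat p-p^*\|_\Gamma^2\le(\nabla\Phi(\hat p)-\nabla\Phi(p^*),\hat p-p^*)_\Gamma\le(\nabla\Phi_0(p^*)-\nabla\Phi(p^*),\hat p-p^*)_\Gamma .$$
By (2.22), $\|\hat p-p^*\|_\Gamma\le C\eta N_0$. Consequently,
$$\|\hat p\|_\Gamma\le CN_0,\qquad\|y(f,\hat p)-u^*\|_V\le C\eta N_0.\tag{2.24}$$

Since $\hat u=u(f,\hat p,U)$, (2.23) and (2.24) prove (2.17). Next,
$$(\Phi-\Phi_0)(\hat p)\le\Phi(\hat p)-\Phi_0(p^*)\le(\Phi-\Phi_0)(p^*),$$
so (2.21) proves (2.18). Finally, (2.10) and (2.18) give
$$\|\hat u-y(f,\hat p)\|_V^2\le C(\sigma\tau\varepsilon^{2\theta-2}+\varepsilon^{2\theta})N_0^2\le C\tau^2\varepsilon^{2\theta-2}N_0^2.$$
Together with (2.24), this proves (2.19). □

### 2.5. Counterexamples and lower bounds

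In this section, the partition is arbitrary and $\alpha\in(0,\frac12)$ is fixed. We place on the interface the singular coefficient of Meyers [14] and Serrin [17].

Choose a point of $\Gamma_0$ that lies in exactly two closures, say $\overline\Omega_1$ and $\overline\Omega_2$, and take it as the origin. Write $x=(x_1,x_2,x'')$, where $x''$ is absent if $d=2$. After an orthogonal change of coordinates, these two subdomains are given near the origin by $x_2>\gamma(x_1,x'')$ and $x_2<\gamma(x_1,x'')$, where $\gamma$ is Lipschitz on $\mathbb R^{d-1}$. The map $\Psi(x)=(x_1,x_2-\gamma,x'')$ is bi-Lipschitz on $\mathbb R^d$ and has Jacobian one.

Let $(r,\omega)$ be polar coordinates in the first two variables. Define
$$A_\alpha=I-(1-\alpha^2)\,e_\omega\otimes e_\omega,\qquad A=(D\Psi)^{-1}(A_\alpha\circ\Psi)(D\Psi)^{-T},\qquad\mathbf b=0,\qquad c=1.\tag{2.25}$$
These coefficients are admissible, and $a$ is symmetric. We compute in the coordinates given by $\Psi$. There the matrix is $A_\alpha$, the interface is $\{x_2=0\}$ near the origin, and volume integrals are unchanged. The surface measure changes by a factor bounded above and below, which we absorb into the flux $q_t$ below.

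The function $w=r^{-\alpha}\sin\omega$ solves $\operatorname{div}(A_\alpha\nabla w)=0$ for $r>0$. Let $\chi=\chi_1(r)\chi_2(x'')$ be a smooth cutoff with small support, equal to one near the origin. Put
$$F=\chi w-2A_\alpha\nabla\chi\cdot\nabla w-w\,\Delta\chi.\tag{2.26}$$
Since $A_\alpha\nabla\chi=\nabla\chi$, we have $-\operatorname{div}(A_\alpha\nabla(\chi w))+\chi w=F$ for $r>0$. The middle term of (2.26) vanishes for small $r$, so $F\in L^2(\Omega)$. Set
$$z=y(F,0),\qquad W=\chi w-z.$$
Then $W\in L^2(\Omega)$. However, $W\notin H^1_{\rm loc}(\Omega)$, because $|\nabla w|\ge\alpha r^{-1-\alpha}$.

**Lemma 2.8.** *For small $t>0$, there are $\psi_t\in V$, $F_t\in L^2(\Omega)$ and $q_t\in L^2(\Gamma_0)$ such that $\psi_t=0$ near $\Gamma$, $\{\psi_t\}=0$, and*
$$a(\psi_t,v)=(F_t,v)+(q_t,[v])_{\Gamma_0}\qquad\forall v\in V,\tag{2.27}$$
$$\|[\psi_t]\|_{\Gamma_0}^2\le Ct^{1-2\alpha},\qquad\|q_t\|_{\Gamma_0}^2\le Ct^{-1-2\alpha}.\tag{2.28}$$
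*Moreover, $\psi_t\to\chi w$ and $F_t\to F$ in $L^2(\Omega)$ as $t\to0$.*

*Proof:* For $j=1,2,3$, let $s_j(\zeta)=\sqrt{\zeta^2-j}$ be the branch that is holomorphic in the upper half plane and asymptotic to $\zeta$ at infinity. Put
$$G=s_1^3-2s_2^3+s_3^3,\qquad H=-\tfrac43\operatorname{Im}G.$$
The derivative $G'=3\zeta(s_1-2s_2+s_3)$ is continuous up to the real axis. At infinity, $G$ has the Laurent expansion $\frac34\zeta^{-1}+O(\zeta^{-3})$. On the real axis, all $s_j$ are real for $|\zeta|\ge2$ and imaginary for $|\zeta|\le1$. So the harmonic function $H$ vanishes on the first set, and its normal derivative $\frac43\operatorname{Re}G'$ vanishes on the second.

Define $w_t=t^{-\alpha}H((r/t)^\alpha e^{i\omega})$ for $0<\omega<\pi$, and extend it as an odd function of $x_2$. On functions of $(r,\omega)$, the operator $\operatorname{div}(A_\alpha\nabla\,\cdot)$ equals $r^{-2}((r\partial_r)^2+\alpha^2\partial_\omega^2)$. It therefore annihilates $w_t$ in each half space. The properties of $G$ give
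$$|w_t|\le\frac C{t^\alpha+r^\alpha},\qquad|\nabla w_t|\le\frac{Cr^{\alpha-1}}{(t^\alpha+r^\alpha)^2},\tag{2.29}$$
and $w_t\to w$, $\nabla w_t\to\nabla w$ pointwise for $x_2\ne0$.

Let $\psi_t=\chi w_t$, and let $F_t$ be (2.26) with $w_t$ in place of $w$. Then $\psi_t\in V$ by (2.29), and the two $L^2$ limits follow by dominated convergence.

Let $v$ be smooth up to the boundary in each subdomain, and apply Green's formula in each half space outside the cylinder $r\le\rho$. For fixed $t$, the term on the cylinder is $O(\rho^\alpha)$. Since $\partial_2w_t$ is even in $x_2$, we obtain (2.27) with $q_t=-\alpha^2\chi\,\partial_2w_t$.

This flux vanishes for $|x_1|<t$ and is bounded by $C|x_1|^{-1-\alpha}$. The jump $[\psi_t]$ vanishes for $|x_1|\ge2^{1/\alpha}t$ and is bounded by $Ct^{-\alpha}$. This proves (2.28), and (2.27) extends to $V$ by density. □

When $\delta$ is too small, the subdomain problem can reproduce $W$ almost without penalty. When $\delta$ is too large, it imposes in the limit a constraint that the whole domain state violates.

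**Theorem 2.9.** *Take the coefficients (2.25), $f=0$ and $\mathcal C=L^2(\Gamma)$.*

*(a) There are $U\in L^2(\Omega)$ and $c_1>0$ such that $(u^*,p^*)=(0,0)$ and, whenever $\varepsilon$ is sufficiently small,*
$$(\hat u,U)\ge c_1\min\{1,\sigma\varepsilon^{2\alpha-1}\}.$$

*(b) For $U=F$, we have $(u^*,U)>0$, whereas $(\hat u,U)\to0$ if $\varepsilon\to0$ and $\delta\varepsilon^{2\alpha-1}\to\infty$.*

*Proof:* (a) Let $Z$ be the closure in $L^2(\Omega)$ of the set of all $y(0,p)$, $p\in L^2(\Gamma)$. Caccioppoli's inequality gives $Z\subset H^1_{\rm loc}(\Omega)$, so $W\notin Z$. Let $U\ne0$ be the orthogonal projection of $W$ onto $Z^\perp$. Then $(u^*,p^*)=(0,0)$ and $(U,W)=\|U\|^2$.

Let $u$ be any nonzero subdomain state with $f=0$ and $p=0$, and let $g$ be its Robin data. All real multiples of $(u,0,g)$ are competitors, so
$$\tfrac12\|\hat u-U\|^2\le\min_{k\in\mathbb R}\big(\tfrac12\|ku-U\|^2+k^2P(u,g)\big).$$
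It follows that
$$(\hat u,U)\ge\frac{(U,u)^2}{2\|u\|^2+4P(u,g)}.\tag{2.30}$$

Let $z_\varepsilon$ solve (2.15) with data $(F_\varepsilon,0)$. By (2.16) and Theorem 2.5, $\|z_\varepsilon\|_\varepsilon\le C$ and $z_\varepsilon\to z$ in $V$. By (2.27), $u=\psi_\varepsilon-z_\varepsilon$ solves (2.6) with $f=0$, $p=0$, $\mu=0$ and $q=q_\varepsilon+[z_\varepsilon]/\varepsilon$. From (2.7), (2.28) and $\delta=\varepsilon^2/\sigma$, we get
$$P(u,g)\le C\big(\delta\varepsilon^{-1-2\alpha}+\sigma^{-1}\varepsilon^{1-2\alpha}\big)=2C\sigma^{-1}\varepsilon^{1-2\alpha}.$$
Since $u\to W$ in $L^2(\Omega)$, (2.30) proves (a).

(b) Comparison with $(0,0,0)$ shows that $\|\hat u\|$ and $P(\hat u,\hat g)$ are bounded. Let $\hat q$ be the flux variable of $\hat u$. Take $v=\psi_\varepsilon$ in (2.6) and $v=\hat u$ in (2.27). The symmetry of $a$ gives
$$(F_\varepsilon,\hat u)=(\hat q,[\psi_\varepsilon])_{\Gamma_0}-(q_\varepsilon,[\hat u])_{\Gamma_0}.$$
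By (2.7) and (2.28),
$$|(F_\varepsilon,\hat u)|\le C\big(\delta^{-1/2}\varepsilon^{1/2-\alpha}+\sigma^{1/2}\varepsilon^{-1/2-\alpha}\big)=2C(\delta\varepsilon^{2\alpha-1})^{-1/2}.$$
Hence $(F,\hat u)\to0$.

On the other hand, optimality gives $(F,u^*)=\|u^*\|^2+\beta\|p^*\|_\Gamma^2$, so it remains to show that $p^*\ne0$. Suppose that $p^*=0$. Then optimality yields $0=(F,y(0,p))=(p,z)_\Gamma$ for every $p$. So $z\in H_0^1(\Omega)$, and since $z$ solves (2.2) with zero Neumann data, its extension by zero solves $-\operatorname{div}(A_\alpha\nabla z)+z=F$ in $\mathbb R^d$.

Thus $W$ has bounded support and solves the homogeneous equation in the connected set $\{r>0\}$. The coefficients are real analytic there, so $W$ is analytic there and vanishes identically. This contradicts $W\notin H^1_{\rm loc}(\Omega)$. □

**Remark 2.10.** For no admissible coefficients is the $L^2$ error $o(\sigma)$ for all data. Indeed, let $q$ be the jump of the indicator function of $\Omega_1$, and let $u\ne0$ solve (2.6) with $f=0$, $p=0$, $\mu=0$. Then $(q,[u])_{\Gamma_0}=a(u,u)>0$, so $[u]\neq0$ and $u\notin Z$. Take $\mathcal C=L^2(\Gamma)$, and let $U$ be the projection of $u$ onto $Z^\perp$. Then $u^*=0$, and (2.30) gives $\|\hat u-u^*\|\ge c_1\sigma$. In particular, the first order estimate for the Laplacian is optimal when $\delta\le\sigma$.

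We next show that every smaller exponent in (2.17) is attained as well.

**Theorem 2.11.** *Let $\Omega$ be the unit disc, cut along $x_2=0$, and let $A=A_\alpha$, $\mathbf b=0$, $c=1$. Then $\alpha$ is a flux exponent. Consequently, for the data of Theorem 2.9(a),*
$$C^{-1}\tau\varepsilon^{2\alpha-1}\le\|\hat u-u^*\|\le C\tau\varepsilon^{2\alpha-1}$$
*whenever $\delta\le\sigma$, $\varepsilon$ is sufficiently small, and $\tau\varepsilon^{2\alpha-1}\le1$.*

*Proof:* By the symmetry of $a$, it suffices to estimate $R$. Let $y=y(f,p)$ and $N=\|f\|+\|p\|_\Gamma$.

The substitution $\zeta=r^\alpha e^{i\omega}$ preserves the half discs, the space $V$, and arc length on $\Gamma$. It turns the principal part of $a$ into $\alpha$ times the Dirichlet integral, and $dx$ into a bounded multiple of $d\zeta$. So in the variable $\zeta$, the function $y$ solves a Neumann problem for the Laplacian with $L^2$ data. By the proof of Theorem 2.5, its flux in that variable is in $L^2$. Transforming back, we have $R(v)=\int_{\Gamma_0}q[v]$, with $\|q\|_{\Gamma_0\cap\{r>1/4\}}\le CN$. By interior regularity, $q=-\alpha^2\partial_2y$ away from the origin.

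Near the origin we follow Piccinini and Spagnolo [15]. Let $E(\rho)=\int_{r<\rho}A\nabla y\cdot\nabla y$, and let $\bar y$ be the mean of $y$ on the circle $r=\rho$. The Wirtinger and Poincaré inequalities give, for almost every $\rho$,
$$E=\int_{r=\rho}(y-\bar y)\partial_ry+\int_{r<\rho}(f-y)(y-\bar y)\le\frac\rho{2\alpha}E'+CN\rho E^{1/2}.$$
Thus $(\rho^{-\alpha}E^{1/2})'\ge-CN\rho^{-\alpha}$ where $E>0$. Integrating up to $1$ gives $E(\rho)\le CN^2\rho^{2\alpha}$.

The matrix $A$ is smooth away from the origin and homogeneous of degree zero. So for $\rho\le1/4$, the scaled interior $H^2$ and trace estimates give
$$\|q\|^2_{\Gamma_0\cap\{\rho<r<2\rho\}}\le C\big(\rho^{-1}E(4\rho)+\rho N^2\big)\le CN^2\rho^{2\alpha-1}.$$
Put $k=2/\alpha$, with conjugate exponent $k'$. Summing over dyadic intervals, with Hölder's inequality for the second sum, we obtain
$$\|q\|_{\Gamma_0\cap\{r>t\}}\le CNt^{\alpha-1/2},\qquad\|q\|_{L^{k'}(\Gamma_0\cap\{r<t\})}\le CNt^{\alpha-1/k}.$$
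Also $\|[v]\|_{\Gamma_0}\le t^{1/2}\|v\|_t$. By Sobolev embedding and interpolation,
$$\|[v]\|_{L^k(\Gamma_0)}\le C\|[v]\|_{\Gamma_0}^{2/k}\|[v]\|_{H^{1/2}(\Gamma_0)}^{1-2/k}\le Ct^{1/k}\|v\|_t.$$
Hence $|R(v)|\le CNt^\alpha\|v\|_t$. The two error bounds now follow from Theorems 2.7 and 2.9(a). □

### 2.6. A necessary and sufficient condition for convergence

We can now prove the main result.

**Theorem 2.12.** *Fix the Lipschitz partition, $\beta$ and $\lambda$. Let $\delta_n,\sigma_n\in(0,1)$ tend to zero, and let $(\hat u_n,\hat p_n)$ be the corresponding subdomain optimal states and controls. The following statements are equivalent.*

*(i) $\log\delta_n/\log\sigma_n\to1$.*

*(ii) For all admissible coefficients and all $f$, $U$, $\mathcal C$, we have $(\hat u_n,\hat p_n)\to(u^*,p^*)$ strongly in $V\times L^2(\Gamma)$.*

*(iii) For all admissible coefficients, all $f$, $U$, and $\mathcal C=L^2(\Gamma)$, we have $\hat u_n\rightharpoonup u^*$ weakly in $L^2(\Omega)$.*

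*Proof:* Put
$$\nu_n=\frac{\log\delta_n-\log\sigma_n}{\log\delta_n+\log\sigma_n},\qquad\text{so that}\qquad\delta_n=\varepsilon_n^{1+\nu_n},\quad\sigma_n=\varepsilon_n^{1-\nu_n}.$$
Then (i) means that $\nu_n\to0$.

Assume (i), and take $\theta$ from Theorem 2.5. For large $n$, Theorem 2.7 applies and bounds the error in $V\times L^2(\Gamma)$ by $CN_0\varepsilon_n^{\theta-|\nu_n|}$. This proves (ii), and (ii) clearly implies (iii).

If (i) fails, there is $\alpha\in(0,\frac12)$ such that, along a subsequence, either $\nu_n\ge3\alpha$ or $\nu_n\le-3\alpha$. In the first case $\sigma_n\varepsilon_n^{2\alpha-1}\to\infty$, and (iii) fails by Theorem 2.9(a). In the second case $\delta_n\varepsilon_n^{2\alpha-1}\to\infty$, and (iii) fails by Theorem 2.9(b). □

We say that $u^*$ *has an $L^2$ flux* if $(u^*,p^*)$ satisfies (2.6) with $\mu=0$ and some $q\in L^2(\Gamma_0)$. This is the assumption implicit in [10].

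**Corollary 2.13.** *If (ii) and (iii) are restricted to problems in which $u^*$ has an $L^2$ flux, then each is equivalent to*
$$\liminf_{n\to\infty}\ \log\sigma_n/\log\delta_n\ge1.$$

*Proof:* The condition means that $\limsup\nu_n\le0$. It is necessary by Theorem 2.9(a), where $u^*=0$.

Conversely, if $u^*$ has an $L^2$ flux, it is a subdomain state with $P\le C\delta$. Hence $\mathcal E(\hat u,\hat p,\hat g)\le\Phi_0(p^*)+C\delta$, and $\hat p$ is bounded. Combining this with (2.11) and the strong convexity of $\Phi_0$, we get
$$\beta\|\hat p-p^*\|_\Gamma^2+P(\hat u,\hat g)\le C\big(\delta+\varepsilon^{2\theta-\nu}+\varepsilon^{2\theta}\big)\to0.$$
Since $\sigma/\varepsilon=\varepsilon^{-\nu}$ and $\sigma\delta/\varepsilon=\varepsilon$, (2.10) gives
$$\|\hat u-y(f,\hat p)\|_V^2\le C\big(\varepsilon+\varepsilon^{2\theta-2\nu}+\varepsilon^{2\theta-\nu}+\varepsilon^{2\theta}\big)\to0.$$
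As $y(f,\hat p)\to u^*$ in $V$, the convergence is strong. □

**Remark 2.14.** Let $\delta=\sigma^\kappa$ with $\kappa>0$, so that $\nu=(\kappa-1)/(\kappa+1)$. For fixed admissible coefficients, all $\kappa$ near $1$ give strong convergence, but only $\kappa=1$ does so for all coefficients. In the setting of Theorem 2.11, the states converge in $L^2(\Omega)$ for all data if $|\nu|<2\alpha$, and fail to converge to $u^*$ for some data if $|\nu|>2\alpha$. In particular, $\alpha=1/8$ and $\delta=\sigma^2$, with the data of Theorem 2.9(a), give a counterexample to [10, Theorem 2.3] in which the exact Robin data are zero.

## 3. The finite element version

The discrete convergence statement [10, Theorem 3.3] concerns a fixed mesh and has no rate. Here we give estimates whose constants do not depend on the mesh size.

### 3.1. The discrete problems

Let $d\in\{2,3\}$, and let $\Omega$ and the $\Omega_i$ be Lipschitz polygons or polyhedra. Consider a quasi-uniform family of conforming simplicial meshes of size $h\le1$ that resolve the partition. Let $X^h\subset H^1(\Omega)$ be the Lagrange space of a fixed degree, and let $V^h=\prod X^h|_{\Omega_i}$.

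In (2.2) and (2.4), replace $H^1(\Omega)$ by $X^h$ and $V$ by $V^h$. Require $g_i|_{\Gamma_{ij}}\in X^h|_{\Gamma_{ij}}$, with no continuity between different interfaces. Let the control set in both problems be the same closed convex subset of $L^2(\Gamma)$ containing zero, for instance the finite element trace space used in [10]. As in Theorem 2.1, there are unique optimal solutions $(u^h,p^h)$ and $(\hat u^h,\hat p^h,\hat g^h)$.

### 3.2. The discrete interface flux

Define $R_h$, $R_h^*$ and $m_h(t)$ as in Section 2.3, with $X^h$ and $V^h$ in place of $H^1(\Omega)$ and $V$.

For $v\in V^h$, let $I_hv\in X^h$ be obtained by averaging the nodal values of $v$. Then $v-I_hv$ vanishes outside $\Sigma_{Ch}$, and the averaging estimate of [12] gives
$$\|v-I_hv\|_V\le Ch^{-1/2}\|[v]\|_{\Gamma_0}.\tag{3.1}$$

**Lemma 3.1.** *There are $\theta\in(0,\frac12)$ and $C$, independent of $h$, such that*
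$$m_h(t)^2\le Ct\,(t+h)^{2\theta-1}\qquad(0<t\le1).$$

*Proof:* The Scott–Zhang projection $\Pi_h$ onto $X^h$ is local, and it is bounded on $W^{1,4/3}(\Omega)$ and $W^{1,4}(\Omega)$ uniformly in $h$ [16]. By Lemma 2.4, estimate (2.9) holds for $R_h$, with $\theta$ and $C$ independent of $h$. The same is true for $R_h^*$, so we treat only $R_h$.

Let $v\in V^h$ and $t\ge h$. Take $z$ from Lemma 2.3, and put $z_h=v-\Pi_h(v-z)$. Then $R_h(v)=R_h(z_h)$ and $\|z_h\|_V\le C\|v\|_t$. Outside $\Sigma_{Ct}$, the function $v-z$ equals the finite element function $v$, which $\Pi_h$ reproduces locally. So $z_h$ vanishes outside $\Sigma_{Ct}$, with a larger $C$. Now (2.9) gives $|R_h(v)|\le CNt^\theta\|v\|_t$.

For $t<h$, (2.9) and (3.1) give
$$|R_h(v)|=|R_h(v-I_hv)|\le CNh^{\theta-1/2}t^{1/2}\|v\|_t.\qquad\square$$

### 3.3. Error estimates for the discrete optimal solution

**Theorem 3.2.** *Let $\theta$ be as in Lemma 3.1, let $\ell=\sqrt{\delta\sigma}+h$, and suppose that $(\delta+\sigma)\ell^{2\theta-1}\le1$. Then*
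$$\|\hat p^h-p^h\|_\Gamma+\|\hat u^h-u^h\|\le C(\delta+\sigma)\,\ell^{2\theta-1}(\|f\|+\|U\|),\tag{3.2}$$
$$\|\hat u^h-u^h\|_V\le C(\delta+\sigma)\,\ell^{\theta-1}(\|f\|+\|U\|),\tag{3.3}$$
*where $C$ is independent of $h$, $\delta$, $\sigma$, $f$ and $U$.*

*Proof:* Lemma 2.6 holds for the discrete problems with $m_h$ in place of $m$. Indeed, its test functions $e$ and $\xi$ now belong to $V^h$ and $X^h$. Also, the discrete solution of (2.15) has Robin data $u_i\mp\lambda[u]/\varepsilon$ on each $\Gamma_{ij}$, and these lie in the required trace spaces.

By Lemma 3.1, inequality (2.20) holds for $m_h$ with $\eta=\tau\ell^{2\theta-1}$. The proofs of (2.17), (2.18) and (2.24) used only Lemma 2.6, (2.20) and $\eta\le1$. So these three estimates hold for the discrete problems with this $\eta$, and (3.2) follows.

Let $y^h\in X^h$ be the whole domain state for the control $\hat p^h$, and let $e=\hat u^h-y^h$. By (2.24), it remains to bound $\|e\|_V$. If $\varepsilon\ge h$, then $\ell\le2\varepsilon$, and the proof of (2.19) applies.

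If $\varepsilon<h$, we use $a(e,v)=(\mu,v)_{\Gamma_0}$ for $v\in X^h$, with $v=I_he$. Coercivity gives
$$\|I_he\|_V\le C(\|\mu\|_{\Gamma_0}+\|e-I_he\|_V).$$
Hence, by (3.1), (2.7) and (2.18),
$$\|e\|_V^2\le C\frac\sigma hP(\hat u^h,\hat g^h)\le C\tau^2h^{2\theta-2}N_0^2.$$
Since $h\le\ell\le2h$, this proves (3.3). □

**Remark 3.3.** For $\delta=\sigma\to0$, the errors in (3.2) and (3.3) are $O(\sigma^{2\theta})$ and $O(\sigma^\theta)$, uniformly in $h$. If instead $\delta+\sigma\le h$, they are $O(h^{2\theta})$ and $O(h^\theta)$, whatever the ratio $\delta/\sigma$. These are sufficient conditions. Necessity has been proved only for the continuous problem.
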